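# How fast convolutional networks with non-overlapping filters can lose spatial information

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are thought to succeed on images by discarding, layer after layer, the exact position of features. For convolutional networks whose stride equals the filter size, Tomasini et al. (2022) found that the sensitivity to diffeomorphisms of layer $k$ decays as $D_k\sim A_k^{-1}$, where $A_k$ is the receptive field size. We determine how far this law can be improved for that architecture, when the layers have bounded spectral norm and preserve the variance of the representation up to constants. For images made of two uniformly placed pixels, we *(i)* prove an inequality that links the sensitivities of any two layers, at any width, *(ii)* show that it is the only obstruction to meeting a non-increasing sequence of target sensitivities, up to constants and an arbitrarily small increase of the norm, and *(iii)* compute the supremum of the exponents $\alpha$ for which $D_k\lesssim A_k^{-\alpha}$ can hold at all layers. At the norm of homogeneous pooling filters, it equals $\sqrt2$ in one dimension and $(\sqrt{17}-1)/2$ in two. ReLU networks approach these values with a width linear in the depth. At the same norm, networks that act affinely on the data need exponential width for any $\alpha>1$, and we find the exact rate.

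## 1 Introduction

The class of an image rarely changes under a small deformation. A representation that ignores such deformations therefore leaves fewer directions to be learned (Bruna & Mallat, 2013). Petrini et al. (2021) quantified this property for a representation $f_k$ through

$$
\mathcal E_k=\mathbb E\|f_k(\tau x)-f_k(x)\|^2,\qquad V_k=\mathbb E\|f_k(x)-f_k(x')\|^2,
$$

$$
D_k=\frac{\mathcal E_k}{V_k},\qquad G_k=\frac{\mathbb E\|f_k(x+\eta)-f_k(x)\|^2}{V_k},\qquad R_k=\frac{D_k}{G_k}.
$$

Here $x,x'$ are independent images, $\tau$ is a small random deformation, and $\eta$ is white noise of the same magnitude. They observed that the relative sensitivity $R$ of the output correlates with the test error.

Tomasini et al. (2022) studied these quantities on scale-detection tasks, whose inputs have two active pixels. Guided by experiments, they assumed that each layer acts as one channel with a homogeneous positive filter. They obtained $D_k\sim A_k^{-2}$ without stride, and $D_k\sim A_k^{-1}$ when the stride equals the filter size, where $A_k$ is the effective receptive field size. Their experiments on real images show that interactions between channels also contribute to stability, but their theory does not cover these interactions.

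This leaves open whether the slower law comes from the stride or from the homogeneous filters. We show that both contribute: at bounded layer norm and constant variance, the best exponent lies strictly between 1 and 2.

### 1.1 Our contributions

We consider networks in dimension $d$ with stride and filter size both equal to $s$. Their layers have spectral norm at most $\kappa=s^\gamma>1$, and $V_k$ stays constant up to a fixed factor. Homogeneous pooling has $\gamma=d/2$.

- We prove that $A_l^2D_k+\kappa^{2(k-l)}A_lD_l\gtrsim1$ for all layers $l\le k$ (Section 3.1). This holds at any width, both for two-pixel images and for images with i.i.d. pixels.

- For two-pixel images we prove a converse, using ReLU networks of width linear in the depth (Section 3.2). The supremum of the exponents that can hold at all layers is the positive root $\alpha_*$ of
$$
\alpha(\alpha-1)=2\gamma(2-\alpha).\tag{1}
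$$
For $R_k$ it is $\alpha_*+2\gamma$.

- For $\gamma=d/2$ and $1<\alpha\le\alpha_*$, we show that depth-$K$ networks acting affinely on two-pixel images need width of order $A_K^{\alpha(\alpha-1)/2}$ to reach the exponent $\alpha$, and that this width suffices (Section 3.3). The lower bound covers all networks with non-negative filters and no bias.

### 1.2 Related work

The closest result is the law $D_k\sim A_k^{-1}$ of Tomasini et al. (2022), which concerns one choice of filters. Tomasini & Wyart (2024) use non-overlapping filters on hierarchical data and study how many samples are needed for insensitivity to emerge.

Mallat (2012), Wiatowski & Bölcskei (2018) and Bietti & Mairal (2019) prove upper bounds on deformation sensitivity for prescribed families of filters or classes of signals. We instead optimize over the filters, which also requires a lower bound.

Subsampling is known to harm stability to translations (Azulay & Weiss, 2019; Sundaramoorthi & Wang, 2019), and overlapping smoothing windows are known to help (Zhang, 2019; Mouton et al., 2021). To our knowledge, neither a constraint linking different depths nor an optimal exponent has been obtained before.

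Our constructions use three familiar devices. Spatial positions can be stacked into channels without loss (Jacobsen et al., 2018). Exponentials and sines have low-rank factorizations over the digits of their argument (Khoromskij, 2011). A pair of opposite ReLUs retains a signal and its absolute value (Shang et al., 2016).

## 2 Simple images and networks with non-overlapping filters

**Setup.** Fix $d\ge1$, $s\ge2$ and a depth $K\ge2$. Images live on the torus $\mathbb Z_L^d$, where $L\ge2s^K$ is a multiple of $s^K$. Let $A_k=s^k$. The torus is partitioned into aligned cubes of side $A_k$, which we call *$k$-cells*. A network computes $f_0(x)=x$ and, for each $k$-cell $Q$,

$$
f_k(x)_Q=\phi\Big(b_k+W_k\,\big(f_{k-1}(x)_{Q'}\big)_{Q'\subset Q}\Big)\in\mathbb R^{H_k}.
$$

Here $Q'$ runs over the $s^d$ cells of level $k-1$ in $Q$, $\phi$ is the ReLU, and $H_k$ is the number of channels.

**Definition of the data.** A *step* is a uniform element of $\{0,\pm e_1,\dots,\pm e_d\}$. We use two models.

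- **Sparse images:** $x=\delta_{z_1}+\delta_{z_2}$, with $z_1,z_2$ independent and uniform. The deformation $\tau$ moves the two pixels by independent steps.
- **Dense images:** the pixel values are i.i.d., bounded and non-constant. The deformation $\tau$ translates the image by one step.

Sparse images are the inputs of task 2 of Tomasini et al., which asks whether the two pixels share a cell of a given level. Reweighting their law by a density bounded above and below changes the sensitivities only by constant factors. For sparse images, $V_0$ and $\mathcal E_0$ both lie in $[2,4]$. The noise $\eta$ has i.i.d. centered Gaussian entries with $\mathbb E\|\eta\|^2=\mathcal E_0$.

**Assumptions.** A network is *$(\kappa,M)$-regular* if, for all $1\le k\le K$,

$$
\|W_k\|_{\rm op}\le\kappa,\qquad M^{-1}\le V_k/V_0\le M .
$$

The second condition fixes the scale, since otherwise the first could be met by rescaling the layers. We call $\kappa>1$ the *gain* and set $\gamma=\log_s\kappa$. The homogeneous network $W_k=(1,\dots,1)$, $b_k=0$ is regular with gain $s^{d/2}$.

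An exponent $\alpha$ is *attainable at gain $\kappa$* if there are constants $M,C$ such that, for all $K$ and $L$, some $(\kappa,M)$-regular network satisfies $D_k\le CA_k^{-\alpha}$ at every layer $k\le K$. Attainable exponents for $R_k$ are defined in the same way. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $s$, $d$ and the fixed parameters of a statement, but never on the layer, $K$ or $L$.

## 3 Theoretical analysis of the optimal sensitivities

### 3.1 Any width, lower bound

Consider a pixel on the border of an $l$-cell. One step takes it out of the cell, and for that cell this is the same as erasing it. A small $D_l$ thus forces layer $l$ to be almost blind to border pixels. Later layers can restore their visibility by at most a factor $\kappa$ each. Until they have done so, the response to a pixel must fall nearly to zero every $A_l$ steps, which costs a sensitivity of order $A_l^{-2}$.

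**Theorem 1.** *For sparse or dense images, every $(\kappa,M)$-regular network satisfies*

$$
A_l^2\,D_k+\kappa^{2(k-l)}A_l\,D_l\ \ge\ c_0:=\frac1{32(2d+1)^2M^2}\qquad(1\le l\le k\le K).\tag{2}
$$

The proof is in Appendix A. It uses only that $f_k(x)_Q$ depends on the pixels of $Q$ and that each layer is $\kappa$-Lipschitz. It therefore also covers other activations, max pooling, and networks without weight sharing.

### 3.2 Narrow ReLU networks, matching construction

**Theorem 2.** *Let $1<\lambda<\kappa$ and $c>0$. Suppose that $\Delta_1\ge\dots\ge\Delta_K>0$ satisfy*

$$
A_l^2\,\Delta_k+\lambda^{2(k-l)}A_l\,\Delta_l\ \ge\ c\qquad(1\le l\le k\le K).\tag{3}
$$

*For sparse images, there is a $(\kappa,M)$-regular network with $M\lesssim1$ such that, for all $k\le K$,*

$$
D_k\lesssim\Delta_k,\qquad G_k\asymp\kappa^{2k},\qquad H_k\lesssim K .
$$

*One channel of each layer is proportional to the number of active pixels in the cell, so the label of task 2 can be read out without error.*

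The network, given in Appendix B, assigns a group of channels to each target layer $k$. The group starts at small amplitude and builds a smooth window on cells of side $A_l\approx\Delta_k^{-1/2}$. While unfinished, the window jumps at cell borders, but its small amplitude makes the jumps harmless. The finished window is amplified until it has order one at layer $k$. Condition (3) says that there are enough layers to do this.

**Corollary 3.** *For sparse images, the supremum of the exponents attainable at gain $\kappa$ is*

$$
\alpha_*(\gamma)=\tfrac12\Big(1-2\gamma+\sqrt{(1-2\gamma)^2+16\gamma}\Big)\in(1,2)
$$

*for $D_k$, and $\alpha_*(\gamma)+2\gamma$ for $R_k$. All smaller exponents are attained with width $O(K)$. For dense images, no exponent above $\alpha_*(\gamma)$ is attainable for $D_k$.*

The next two paragraphs prove the corollary.

**Sensitivity to diffeomorphisms.** Let $\alpha=\alpha_*(\gamma)$ and $l=\lceil\alpha k/2\rceil$. Then $A_l^2\le s^2A_k^\alpha$, and (1) gives

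$$
\kappa^{2(k-l)}\le s^{\gamma(2-\alpha)k}=s^{\alpha(\alpha-1)k/2}\le A_l^{\alpha-1}.
$$

Theorem 1 now yields $s^2A_k^\alpha D_k+A_l^\alpha D_l\ge c_0$. Letting $k\to\infty$ excludes every larger exponent.

Conversely, take $1<\lambda<\kappa$, $\gamma'=\log_s\lambda$, $\alpha=\alpha_*(\gamma')$ and $\Delta_k=A_k^{-\alpha}$. If $l\ge\alpha k/2$, the first term of (3) is at least 1. Otherwise the second term is $s^{2\gamma'(k-l)-(\alpha-1)l}\ge1$, because this exponent decreases in $l$ and vanishes at $l=\alpha k/2$. So Theorem 2 applies with $c=1$, and $\alpha\to\alpha_*(\gamma)$ as $\lambda\to\kappa$.

**Sensitivity to Gaussian noise.** In a regular network $f_k$ is $\kappa^k$-Lipschitz, so $G_k\lesssim A_k^{2\gamma}$ and $R_k\gtrsim D_kA_k^{-2\gamma}$. The networks of Theorem 2 have $G_k\asymp A_k^{2\gamma}$. The supremum for $R_k$ therefore exceeds that for $D_k$ by exactly $2\gamma$. $\square$

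### 3.3 Affine networks, optimal width

Call a network *affine* if all its pre-activations are non-negative on the inputs $0$, $\delta_z$ and $\delta_z+\delta_{z'}$. Its ReLUs then play no role on sparse images. This is the regime analyzed by Tomasini et al., extended to many channels and arbitrary filters.

**Theorem 4.** *Let $\kappa=s^{d/2}$, $1<\alpha\le\alpha_*(d/2)$ and $\theta=\alpha(\alpha-1)/2$.*

*(a) For sparse images, every affine $(\kappa,M)$-regular network satisfies*

$$
A_l^2D_k+H_kA_lD_l\ge c_0\qquad(1\le l\le k\le K).\tag{4}
$$

*In particular, if $D_k\lesssim A_k^{-\alpha}$ at all layers, then $H_k\gtrsim A_k^{\theta}$.*

*(b) For both sparse and dense images, $\alpha$ is attained at gain $\kappa$ by affine networks with $H_k\lesssim K+A_k^\theta$.*

The proof is in Appendix C. An affine layer that sums $s^d$ positions spends its whole gain on the sum. To amplify a signal, it must keep the positions in separate channels. With ReLUs, these channels can be merged again at the cost of a factor 2, however many they are (Lemma 5).

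### 3.4 Comparing with homogeneous pooling

The table collects the results for sparse images at the gain $s^{d/2}$ of homogeneous pooling.

| Networks | Exponent of $D_k$, $d=1$ | Exponent of $D_k$, $d=2$ |
|---|---|---|
| Homogeneous (Tomasini et al., 2022) | $1$ | $1$ |
| Best affine, width polynomial in $K$ | $1$ | $1$ |
| ReLU, width $O(K)$ | every $\alpha<\sqrt2$ | every $\alpha<(\sqrt{17}-1)/2$ |
| Best at any width (attained) | $\sqrt2$ | $(\sqrt{17}-1)/2$ |

In one dimension, the exponent 2 of the homogeneous law $R_k\sim A_k^{-2}$ can be raised to any value below $1+\sqrt2$, and to none above.

## 4 Conclusion

With non-overlapping filters, bounded gain and constant variance, the sensitivities of different layers cannot be lowered independently. A layer that beats $A_l^{-1}$ by a large factor keeps the following layers from going below order $A_l^{-2}$ for some time. On two-pixel images, this effect alone determines the optimal exponent. At the gain of homogeneous pooling, the exponent of Tomasini et al. is optimal among affine networks of polynomial width, and nonlinear interactions between channels improve it.

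The absence of overlap is essential. In one dimension, triangular filters of size $2s-1$ generate the usual hat functions and give $D_k\asymp A_k^{-2}$. Our results describe what networks can represent. Whether training ever finds an exponent above 1 with non-overlapping filters remains open.

## Appendix

## A Any width, lower bound: proofs

Write $A=A_l$ and $\Lambda=\kappa^{k-l}$. The map from $f_l$ to $f_k$ is $\Lambda$-Lipschitz. Let $B$ be the set of pixels whose first coordinate is $-1$ modulo $A$. It consists of the last face of each $l$-cell in direction $e_1$ and has density $1/A$. Since $V_l/V_k\le M^2$, Theorem 1 follows from

$$
V_k\le32(2d+1)^2\big(A^2\mathcal E_k+\Lambda^2A\,\mathcal E_l\big).\tag{5}
$$

**Sparse images.** For independent uniform $z,z'$, set

$$
g_j(z)=f_j(\delta_z+\delta_{z'})-f_j(\delta_{z'}),\qquad \varepsilon_j=\mathbb E\|g_j(z+e_1)-g_j(z)\|^2 .
$$

The steps $(e_1,0)$ occur with probability $(2d+1)^{-2}$, so $\varepsilon_j\le(2d+1)^2\mathcal E_j$.

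We can pass from $x$ to an independent $x'$ by erasing a pixel, adding one, erasing the other original pixel and adding one. Each of the four changes of $f_k$ has mean square $\mathbb E\|g_k(z)\|^2$. Hence

$$
V_k\le16\,\mathbb E\|g_k(z)\|^2.\tag{6}
$$

Consider the row of $A$ pixels through $z$, in direction $e_1$, within its $l$-cell. Its last pixel $\bar z$ is uniform on $B$. By Cauchy–Schwarz, $\|g_k(z)-g_k(\bar z)\|^2\le A\sum_y\|g_k(y+e_1)-g_k(y)\|^2$, where $y$ runs over the row. Averaging gives

$$
\mathbb E\|g_k(z)-g_k(\bar z)\|^2\le A^2\varepsilon_k.\tag{7}
$$

The vector $g_l(y)$ is supported on the $l$-cell of $y$. The pixels $\bar z$ and $\bar z+e_1$ lie in different $l$-cells, so $\|g_l(\bar z)\|\le\|g_l(\bar z+e_1)-g_l(\bar z)\|$. Since $B$ has density $1/A$,

$$
\mathbb E\|g_k(\bar z)\|^2\le\Lambda^2\,\mathbb E\|g_l(\bar z)\|^2\le\Lambda^2A\,\varepsilon_l.\tag{8}
$$

Together, (6)–(8) give $V_k\le32(A^2\varepsilon_k+\Lambda^2A\varepsilon_l)$, and hence (5).

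**Dense images.** We use the Hoeffding decomposition (Efron & Stein, 1981). The square-integrable functions of independent variables $(x_z)$ form an orthogonal sum $\bigoplus_S\mathcal H_S$. The space $\mathcal H_S$ consists of the functions of $x_S$ whose average over any one variable of $S$ vanishes. We apply this coordinatewise to vector-valued functions and write $\|\cdot\|_2$ for the $L^2$ norm.

Let $(Tg)(x)=g\big((x_{z-e_1})_z\big)$. The operator $T$ is unitary and maps $\mathcal H_S$ onto $\mathcal H_{S-e_1}$. Now set $\varepsilon_j=\|Tf_j-f_j\|_2^2\le(2d+1)\mathcal E_j$.

Consider the non-empty sets $S$ whose first coordinates fit in an arc of $A_k$ consecutive residues. As $A_k\le L/2$, such a set has a well-defined rightmost first coordinate. Let $P_t$ project onto the sum of the $\mathcal H_S$ for which this coordinate is $t$ modulo $A$, and put $n_t=\|P_tf_k\|_2$. Every non-constant component of $f_k$ is of this type, and $P_tT=TP_{t+1}$. Therefore

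$$
\sum_{t\bmod A}n_t^2=\frac{V_k}2,\qquad\sum_{t\bmod A}(n_{t+1}-n_t)^2\le\varepsilon_k .
$$

It follows that $n_t^2\le2n_{-1}^2+2A\varepsilon_k$ for all $t$, so $V_k\le4An_{-1}^2+4A^2\varepsilon_k$.

It remains to bound $n_{-1}$. Let $x^B$ be $x$ with the pixels of $B$ resampled, and define

$$
I(g)=\big\|g-\mathbb E[g\mid x_{B^c}]\big\|_2^2=\tfrac12\,\mathbb E\|g(x)-g(x^B)\|^2 .
$$

Every set counted by $P_{-1}$ meets $B$, so $n_{-1}^2\le I(f_k)\le\Lambda^2I(f_l)$.

For an $l$-cell $Q$, the block $f_{l,Q}$ depends only on $x_Q$. Thus $I(f_{l,Q})$ is its squared distance to the functions that do not depend on $x_{B\cap Q}$. One such function is $Tf_{l,Q}$, because $Q-e_1$ misses $B\cap Q$. Summing over $Q$ gives $I(f_l)\le\varepsilon_l$, which proves (5). $\square$

## B Narrow ReLU networks: proofs

**Lemma 5.** *For every $N$ there are an isometry $Z:\mathbb R^N\to\mathbb R^{2n}$, with $n<2N$, and a unit vector $q$ with the following properties. For all $u$, $\|\phi(Zu)\|=\|u\|/\sqrt2$. If $u\ge0$ has at most two non-zero entries, then $q\cdot\phi(Zu)=\frac12\max_bu_b$.*

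**Proof:** Let $n\in[N,2N)$ be a power of two, and let $Y$ consist of $N$ columns of a Hadamard matrix of order $n$. Set

$$
Z=\frac1{\sqrt{2n}}\begin{pmatrix}Y\\-Y\end{pmatrix},\qquad q=\frac1{\sqrt{2n}}(1,\dots,1).
$$

Then $Z^\top Z=I$, the ReLU keeps half of the squared norm, and $q\cdot\phi(Zu)=\|Yu\|_1/(2n)$. Two distinct columns of $Y$ agree in exactly half of the rows. If only $u_b$ and $u_{b'}$ can be non-zero, then $\|Yu\|_1=\frac n2(|u_b+u_{b'}|+|u_b-u_{b'}|)=n\max(u_b,u_{b'})$. $\square$

We now prove Theorem 2. Fix an integer $p\ge3$ with $\mu:=2^{1/p}\lambda\le\kappa$. The network consists of groups of channels, called *lanes*, which share only the input. For each $k\le K$, lane $k$ occupies layers $1,\dots,k$.

**Choice of scales.** Let $l=l(k)$ be the largest positive multiple of $p$ such that $l<k$ and $A_l^2\Delta_k\le c/2$. Set $l=0$ if there is none. Then

$$
A_l^{-2}\lesssim\Delta_k,\qquad\text{and}\qquad\lambda^{2(j-k)}A_j^{-1}\le\frac2c\,\Delta_j\quad\text{for }1\le j\le l.\tag{9}
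$$

For the first bound, maximality gives either $A_{l+p}^2\Delta_k>c/2$ or $l+p\ge k$. In the second case we use $A_k^2\Delta_k\ge c/2$, which follows from (3) for the pair $(k,k)$. The second bound follows from (3) for the pair $(j,k)$, since $A_j^2\Delta_k\le c/2$.

**Windows.** For a function $\psi\ge0$ on the torus and an $i$-cell $Q$, define

$$
U_i[\psi](x)_Q=\max\{\psi(z):z\in Q,\ x_z>0\},\qquad\max\emptyset=0 .
$$

Let $i\ge0$ be a multiple of $p$, and let $t\in\{0,\dots,A_i-1\}^d$ be the position of $z$ in its $i$-cell. If $l>0$, lane $k$ uses the following windows.

- For $i<l$, the $2^d$ corner windows $\exp(-\|t-(A_i-1)o\|_1/A_l)$, indexed by $o\in\{0,1\}^d$.
- For $i=l$, the window $\psi_l=\exp(-\|t-(m,\dots,m)\|_1/A_l)$, where $m=\lfloor s/2\rfloor A_{l-1}$. It is then replaced by $\Psi=\phi(\psi_l-e^{-1/4})$.
- For $i>l$, the same $A_l$-periodic function $\Psi$.

If $l=0$, the lane uses $\Psi\equiv1$ throughout.

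All windows take values in $[0,1]$ and change by at most $1/A_l$ between neighbors in the same $i$-cell. When $l>0$, both $m$ and $A_l-1-m$ are at least $A_l/4$, so $\Psi$ vanishes on all faces of the $l$-cells. Also, $\Psi\ge\beta:=e^{-1/8}-e^{-1/4}$ whenever every coordinate of the position in the $l$-cell is within $A_l/(8d)$ of $m$. So, for every $l\ge0$, we have $\Psi\ge\beta$ on a fraction at least $(8d)^{-d}$ of the pixels.

An $(i+p)$-cell $Q$ contains $N=s^{dp}$ cells $Q_b$ of level $i$. Let $\psi'$ be a window of level $i+p$, taken before the replacement if $i+p=l$. On each $Q_b$ it equals $c_b\psi^b$, where $0\le c_b\le1$ and $\psi^b$ is a window of level $i$:

- For a corner window, $\psi^b$ is the corner window with the same index $o$.
- For $\psi_l$, it is the window of the corner closest to $(m,\dots,m)$, since $m$ is a multiple of $A_i$.
- For $\Psi$, it is $\Psi$, with $c_b=1$.

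These choices depend only on $b$, so they respect weight sharing. We obtain

$$
U_{i+p}[\psi']_Q=\max_bu_b,\qquad u_b=c_b\,U_i[\psi^b]_{Q_b}.\tag{10}
$$

On sparse images, at most two of the $u_b$ are non-zero.

**Layers.** Set $a_i=\zeta\lambda^{i-k}$, where $\zeta>0$ is a small constant. We proceed by blocks of $p$ layers and stop at layer $k$. Suppose that, at a positive multiple $i$ of $p$, a cellwise linear map of norm at most 1 reads the values $a_iU_i[\psi]$ from the lane, for all current windows $\psi$.

1. Layer $i+1$ applies $\mu$ times this map to each of its $s^d$ inputs and keeps the results in separate channels. If $i=l$, it also subtracts the bias $\mu a_ie^{-1/4}$, so that the ReLU turns $\psi_l$ into $\Psi$.
2. Layers $i+2,\dots,i+p-1$ have weight matrix $\mu I$. They stack their inputs into channels.
3. Layer $i+p$ forms the vector $u$ of (10) for each new window and applies $\mu Z$. Forming these vectors is a contraction, because each input coordinate is used at most once.

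The output of the block is $\mu^pa_i\,\phi(Zu)=2a_{i+p}\,\phi(Zu)$. By Lemma 5, the vector $q$ reads $a_{i+p}U_{i+p}[\psi']$ from it, which continues the induction.

In the first block all windows equal 1, and $U_0[1]=\min(x,1)$. Here layer 1 outputs $\mu a_0\phi(1-x_z)$, separately for each pixel and each window. Layer 2 has weights $-\mu I$ and bias $\mu^2a_0$, so it outputs $\mu^2a_0\min(x_z,1)$. The rest of the block is as above.

Each lane has at most $2^{d+2}N$ channels. Its weight matrices have norm at most $\mu$ after layer 1, and at most $2^{d/2}\mu\zeta\lambda^{-k}$ at layer 1.

We add two lanes of depth $K$, each with one channel and no bias.

- The *counting lane* has all weights equal to $1/(2s^d)$. At layer $j$ it holds $(2s^d)^{-j}$ times the number of active pixels in the cell.
- The *noise lane* has all weights equal to $-\kappa s^{-d/2}/2$ at layer 1 and to $\kappa s^{-d/2}$ afterwards. It vanishes on noiseless images.

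After layer 1, the weight matrices are block diagonal and have norm at most $\kappa$. At layer 1,

$$
\|W_1\|_{\rm op}^2\le\frac{\kappa^2}2+2^d\mu^2\zeta^2\sum_{k\ge1}\lambda^{-2k}\le\kappa^2
$$

for $\zeta$ small enough. The total width is $O(K)$.

**Variance.** Let $h_j$ be the state of lane $k$ at a layer $j$ with $i<j\le i+p$. Let $\mathbf U_i$ collect its fields $U_i[\psi]$, using $\Psi$ when $i\ge l$. Since $\mu^{j-i}a_i$ lies between $\zeta\lambda^{j-k}$ and $2\zeta\lambda^{j-k}$, the construction gives

$$
\|h_j(x)-h_j(x')\|\le2\zeta\lambda^{j-k}\,\|\mathbf U_i(x)-\mathbf U_i(x')\|\tag{11}
$$

for all images $x,x'$ that are sparse or zero. As $\|\mathbf U_i\|\lesssim1$, summing over the lanes gives $V_j\lesssim1+\sum_{k\ge j}\lambda^{2(j-k)}\lesssim1$.

For the lower bound on $V_k$ we use lane $k$, whose last block has $i\ge l$. Let $Q$ be the $k$-cell of $z_1$. With probability at least $(8d)^{-d}/4$, we have $\Psi(z_1)\ge\beta$ and neither pixel of $x'$ lies in $Q$. On this event $h_k(x')_Q=h_k(0)_Q$, while $\|h_k(x)_Q-h_k(0)_Q\|\ge\zeta\beta/\sqrt2$. The last bound is immediate before the end of a block, and follows from Lemma 5 at its end. Thus $V_k\asymp1$, and the network is regular.

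**Sensitivity to diffeomorphisms.** We move the two pixels one after the other. Their positions stay independent and uniform, so up to a factor 4 it suffices to move one pixel from $z$ to a neighbor $\tilde z$.

If $z$ and $\tilde z$ share an $i$-cell, the squared change of $U_i[\psi]$ is at most $A_l^{-2}$. Otherwise it is at most $\psi(z)^2+\psi(\tilde z)^2\le2$. This second case has probability at most $1/A_i\le s^p/A_j$. It contributes nothing when $i\ge l>0$, because $\Psi$ vanishes on faces. By (11), the contribution of lane $k$ to $\mathcal E_j$ is therefore at most a constant times

$$
\lambda^{2(j-k)}A_j^{-1}\quad\text{if }j\le l(k),\qquad\qquad\lambda^{2(j-k)}A_{l(k)}^{-2}\quad\text{if }l(k)<j\le k .
$$

Fix $j$. The terms of the first kind form part of a geometric series, so their sum is at most a constant times the largest one. By (9), this is $\lesssim\Delta_j$. By (9) and monotonicity, the terms of the second kind sum to $\lesssim\sum_{k\ge j}\lambda^{2(j-k)}\Delta_k\lesssim\Delta_j$. The counting lane contributes $\lesssim A_j^{-2}\lesssim\Delta_j$, and the noise lane contributes zero. Hence $D_j\lesssim\Delta_j$.

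**Sensitivity to Gaussian noise.** The upper bound $G_k\lesssim\kappa^{2k}$ follows from regularity. For the lower bound, let $\sigma^2=\mathcal E_0/L^d$ be the noise variance. At least half of the $(L/s)^d\ge4$ cells of level 1 contain no active pixel. On each of them, the noise lane has mean activation $\kappa\sigma/(2\sqrt{2\pi})$ on the input $x+\eta$.

The later layers of this lane add non-negative numbers. The sum of its activations at layer $k$ thus has mean $\gtrsim(\kappa s^{-d/2})^kL^d\sigma$. There are $L^ds^{-dk}$ such activations, so by Cauchy–Schwarz their mean squared norm is $\gtrsim\kappa^{2k}L^d\sigma^2\asymp\kappa^{2k}$. $\square$

## C Affine networks: proofs

In an affine network, $f_j(x)=f_j(0)+\sum_zx_zv_j(z)$ on the data. The vector $v_j(z)$ is obtained by applying the weight matrices to $\delta_z$, and it is supported on the $j$-cell of $z$.

**Proof of Theorem 4(a):** In Appendix A we now have $g_j=v_j$. A $k$-cell contains $N=s^{d(k-l)}$ cells of level $l$. On this $k$-cell, the linear map from layer $l$ to layer $k$ is a matrix $J=(J_1,\dots,J_N)$ with $H_k$ rows. Since $\|J\|_{\rm op}^2\le\kappa^{2(k-l)}=N$, we have $\sum_b\|J_b\|_F^2\le H_kN$.

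Let $b$ be the index of the $l$-cell of $\bar z$ within its $k$-cell, and let $w$ be the block of $v_l(\bar z)$ on that $l$-cell. By weight sharing, $w$ depends only on the position of $\bar z$ in the $l$-cell. So $b$ is uniform and independent of $w$, and

$$
\mathbb E\|v_k(\bar z)\|^2=\mathbb E\|J_bw\|^2\le H_k\,\mathbb E\|v_l(\bar z)\|^2 .
$$

Thus (8) holds with $H_k$ in place of $\Lambda^2$, which proves (4).

Suppose now that $D_j\le CA_j^{-\alpha}$ for all $j$. Fix an integer $n\ge0$ with $Cs^{-2n}\le c_0/2$, and take $l=\lfloor\alpha k/2\rfloor-n$. If $l\ge1$, then (4) gives $H_k\ge c_0A_l^{\alpha-1}/(2C)\gtrsim A_k^\theta$. If $l<1$, then $k$ is bounded and the claim is trivial. $\square$

**Proof of Theorem 4(b):** We specify the weights. The biases are then chosen, layer by layer, large enough to make all pre-activations non-negative on the bounded set of relevant inputs.

Let $z$ be uniform and let $\tilde z$ be $z$ moved by one step. For sparse images,

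$$
\mathcal E_j=2\,\mathbb E\|v_j(\tilde z)-v_j(z)\|^2,\qquad V_j=4\big(\mathbb E\|v_j(z)\|^2-\|\mathbb Ev_j(z)\|^2\big).
$$

There are at least two $j$-cells, so Cauchy–Schwarz on each cell gives $\|\mathbb Ev_j\|^2\le\frac12\mathbb E\|v_j\|^2$. For dense images with pixel variance $\nu$, we have $\mathcal E_j=\nu L^d\,\mathbb E\|v_j(\tilde z)-v_j(z)\|^2$ and $V_j=2\nu L^d\,\mathbb E\|v_j(z)\|^2$. In both models it therefore suffices to obtain

$$
\mathbb E\|v_j(z)\|^2\asymp1,\qquad\mathbb E\|v_j(\tilde z)-v_j(z)\|^2\lesssim A_j^{-\alpha}.\tag{12}
$$

We again use one lane for each $k\le K$. Set $l=\lceil\alpha k/2\rceil$, $r=\lfloor\theta k/d\rfloor$ and $\omega=\pi/A_l$. The assumption $\alpha\le\alpha_*(d/2)$ means $\theta/d\le1-\alpha/2$, so $r\le k-l$. The lane has three stages.

1. At layers $j\le l$, a pixel at position $t$ in its $j$-cell has response
$$
\zeta\kappa^{-r}\bigotimes_{i=1}^d(\cos\omega t_i,\ \sin\omega t_i).
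$$
Layer 1 has these vectors as columns. By the angle addition formulas, each later weight matrix is a row of $s^d$ orthogonal matrices, so it has norm $s^{d/2}=\kappa$. At layer $l$ we keep only the coordinate $\Psi=\prod_i\sin\omega t_i$.
2. Layers $l+1,\dots,k-r$ have the homogeneous filter $(1,\dots,1)$, of norm $\kappa$.
3. The last $r$ layers have weight matrix $\kappa I$ and stack positions into channels.

Since $\kappa^{-2r}\asymp s^{-\theta k}$ is summable in $k$, a small constant $\zeta$ ensures $\|W_1\|_{\rm op}\le\kappa$.

At layer $j$, lane $k$ has squared amplitude $\zeta^2s^{-d\min(r,\,k-j)}$. These numbers have a bounded sum over $k\ge j$. Lane $j$ alone contributes $\zeta^2\,\mathbb E\Psi^2=\zeta^22^{-d}$ to $\mathbb E\|v_j\|^2$. This proves the first part of (12).

For the second part, consider first the lanes with $l>j$, that is, $k>2j/\alpha$. Their normalized response changes by $O(1/A_l)$ within a $j$-cell and by $O(1)$ across a border, which is crossed with probability at most $1/A_j$. Together they contribute

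$$
\lesssim A_j^{-1}\sum_{k>2j/\alpha}s^{-\theta k}\lesssim A_j^{-\alpha}.
$$

In the lanes with $l\le j$, the normalized response is $\Psi(z)$ times a unit vector that depends only on the $l$-cell of $z$. The increments of $\Psi$ and its values on faces are at most $\pi/A_l$. Such a lane contributes $\lesssim A_l^{-2}\le A_k^{-\alpha}$, and the sum over $k\ge j$ is $\lesssim A_j^{-\alpha}$. This completes (12).

Finally, a lane has at most $2^d$ channels in its first two stages. In its third stage it has $s^{d(j-k+r)}\le A_j^\theta\,s^{-(d-\theta)(k-j)}$ channels at layer $j$. Since $\theta<1\le d$, summing over $k\ge j$ gives $H_j\lesssim K+A_j^\theta$. $\square$
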